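\documentclass[12pt]{amsart}
\usepackage[hmargin=0.8in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\diff}{{\rm d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\supp}{\operatorname{supp}}

\title[Sharp Bounds for Absorption Given the Terminal Law]{Sharp Bounds for Absorption at a Boundary that Rises with the Maximum, Given the Terminal Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider continuous uniformly integrable martingales with a fixed starting point and a prescribed terminal law, together with a floor that is a continuous nondecreasing function of the running maximum and lies strictly below it. For every terminal law and every such floor, we find the largest probability of touching the floor and the smallest probability of crossing it, and we construct Skorokhod embeddings that attain them. The first is given by iterated convex minorants, the second by a reflected Volterra equation with one scalar parameter. In particular, we obtain sharp model-free bounds, level by level, on the distribution of the absolute or relative maximum drawdown. For diffusions with natural boundaries and a given discounted stopping distribution, the same two rules maximize and minimize the discounted income lost by absorption.
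\end{abstract}
\maketitle

\noindent{\small\textbf{Key words:} Drawdown; absorbing boundary; Skorokhod embedding; diffusions; robust pricing.\\
Mathematics Subject Classification (2020): Primary 60G40; Secondary 60G44, 91G20.}

\section{Introduction}
Let $M$ be a continuous martingale with $M_0=0$ and running maximum $S$, so that $S-M$ is its drawdown. Given a positive function $b$, absorption occurs at
\[
\zeta:=\inf\{t\ge0: S_t-M_t>b(S_t)\}.
\]
We ask what the law $\mu$ of the final value says about this event. That is, we look for
\[
\inf\p(\zeta<\infty)\quad\text{and}\quad\sup\p(\zeta<\infty)
\]
over all uniformly integrable $M$ with $M_\infty\sim\mu$. We assume throughout that the floor $a(s):=s-b(s)$ is continuous and nondecreasing. Nothing is assumed about $\mu$ except that it has mean zero. For the supremum, a path that touches the floor is counted as absorbed. This convention can affect the value only if the floor has a flat piece at the lowest point of the support of $\mu$.

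The question comes from Egami and Oryu \cite{EO}, who stop a diffusion optimally in the presence of this boundary (see also Leung and Zhang \cite{LZ}). Their value function contains a term for the income lost by absorption, and their change of measure puts the diffusion in natural scale. Two stopping rules with the same discounted stopping distribution earn the same from every reward that depends on the state alone, as long as there is no boundary. The problem above measures how far the boundary can separate them.

The two bounds rest on different ideas. For the supremum, we study rules that stop only on the floor or at a new maximum. After a change of variable these rules correspond to convex functions, and the functions compatible with the call prices of $\mu$ have a greatest element. The put prices then determine the level from which absorption should begin. For the infimum, we cut off an upper tail of $\mu$ and move from right to left, adding just enough mass to keep the Az\'ema--Yor boundary above the floor. The added mass is the mass that has to be absorbed. In both cases optimality follows from a pathwise inequality, a method that goes back to Hobson \cite{Hobson} and Brown, Hobson and Rogers \cite{BHR}. Convexity in a transformed variable is used in the spirit of Dayanik and Karatzas \cite{DK} and of \cite{EO}.

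For a constant floor, the upper bound is due to Blackwell and Dubins \cite{BD} and Az\'ema and Yor \cite{AY}, and the lower bound to Perkins \cite{Perkins}. Cox and Ob{\l}\'oj \cite{CO1,CO2} completed the theory for two fixed barriers. Rogers \cite{Rogers} characterized the joint laws of $(M_\infty,S_\infty)$, but this pair does not tell whether a moving floor was crossed. Beiglb\"ock, Cox and Huesmann \cite{BCH} give general existence and duality theorems for optimal embeddings. The closest work is that of Acciaio, Cox and Huesmann \cite{ACH}, who give conditions for the existence of an embedding under a drawdown constraint. This is the question whether our infimum is zero, and we claim no novelty for that case. Carr, Zhang and Hadjiliadis \cite{CZH} replicate drawdown insurance using barrier options or symmetry assumptions.

To our knowledge, the sharp bounds for a moving floor have not been found before. We obtain both, and the extremal martingales have stronger properties. The first makes the level of absorption stochastically largest (Theorem \ref{thm:upper}). The second minimizes, simultaneously, the expectation of every nonnegative continuous concave cost paid at absorption (Theorem \ref{thm:lower}). In financial terms, the bounds are the extreme prices of digital drawdown insurance over all continuous martingale models that fit the call prices of one maturity.

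Section \ref{sec:model} sets up the model and lists the known facts that we use. Section \ref{sec:solution} proves the two bounds and carries them over to discounted diffusions. Section \ref{sec:app} evaluates both bounds for a percentage trailing stop and a Pareto law.

\section{Mathematical Model}\label{sec:model}
Fix a probability measure $\mu$ on $\R$ with finite first moment and mean zero, and put
\[
C(k):=\int(x-k)^+\mu(\diff x),\qquad P(k):=\int(k-x)^+\mu(\diff x)=C(k)+k .
\]
We write $C_\nu$ for the call function of another law $\nu$. Let $\M(\mu)$ be the set of continuous uniformly integrable martingales, on arbitrary filtered spaces, with $M_0=0$ and $M_\infty\sim\mu$. Values at an infinite time are understood as limits. We set $S_t=\sup_{u\le t}M_u$ and $T_v=\inf\{t:M_t>v\}$, and use the same notation for a standard Brownian motion $B$. Stopping rules may use independent randomization.

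The floor $a:[0,\infty)\to\R$ is \emph{continuous and nondecreasing}, with $b(s):=s-a(s)>0$. Write $a_0:=a(0)<0$. The crossing time and the touching time are
\[
\zeta:=\inf\{t:M_t<a(S_t)\},\qquad \zeta_0:=\inf\{t:M_t\le a(S_t)\}.
\]
For Brownian motion they coincide a.s. Hence, by time change, $M$ is a.s.\ constant on $[\zeta_0,\zeta]$. The events $\{\zeta<\infty\}$ and $\{\zeta_0<\infty\}$ thus differ only by paths that come to rest on the floor.

For $x\in\R$ define
\[
\Psi(x):=\inf\{s\ge0:a(s)>x\}\in[0,\infty],\qquad \lambda(x):=\frac1{\Psi(x)-x}.
\]
The function $\Psi$ is nondecreasing and right-continuous, $\Psi(x)>x$, and $\Psi(x-)=\inf\{s\ge0:a(s)\ge x\}$. For $x\ge a_0$, the floor takes the value $x$ at $\Psi(x)$ and at $\Psi(x-)$ whenever these are finite. Since $b$ is continuous and positive, $\lambda$ is bounded on every half-line $(-\infty,c]$.

We extend the floor by $a(s):=a_0$ and $b(s):=s-a_0$ for $a_0<s<0$, and put
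\[
G(s):=\exp\Big(-\int_0^s\frac{\diff u}{b(u)}\Big)\quad(s>a_0),\qquad G(\infty):=0,\qquad \hG(x):=G(\Psi(x)).
\]
As $b(u)\le u-a_0$, the function $G$ is a decreasing bijection from $(a_0,\infty)$ onto $(0,\infty)$.

\subsection{Important Facts of Martingales}
We use the following classical results; see \cite{Obloj} for a survey.
\begin{enumerate}
\item[(F1)] (\cite{AY}; \cite[Section 2.1]{CEO}) If $R$ is a primitive of a locally bounded Borel function $R'$, then
\[
R(S_t)+R'(S_t)(M_t-S_t)=R(0)+\int_0^tR'(S_u)\,\diff M_u .
\]
In particular, for $v\ge0$ and $M\in\M(\mu)$, the process $(M_t-v)\1_{\{S_t>v\}}=M_t-M_{t\wedge T_v}$ is a uniformly integrable martingale with mean zero.
\item[(F2)] (\cite{Lehoczky}) For Brownian motion, $\zeta_0<\infty$ a.s.\ and $\p(S_{\zeta_0}>s)=G(s)$ for $s\ge0$. Hence $\p(B_{\zeta_0}>x)=\hG(x)$.
\item[(F3)] (\cite{AY}) For a centered law $\nu$, let $\beta_\nu(x)$ be the mean of $\nu$ conditioned on $[x,\infty)$, with $\beta_\nu(x)=x$ if that set is null. Then $B$ stopped at $\tau_\nu:=\inf\{t:S_t\ge\beta_\nu(B_t)\}$ belongs to $\M(\nu)$.
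\item[(F4)] (\cite{CW,Obloj}) If $\nu$ precedes $\nu'$ in convex order, Brownian motion with initial law $\nu$ can be stopped so as to be uniformly integrable with terminal law $\nu'$. For centered laws, convex order means $C_\nu\le C_{\nu'}$.
\end{enumerate}

\begin{lemma}\label{lem:AY}
{\rm(i)} If a centered law $\nu$ satisfies
\begin{equation}\label{eq:feasible}
\lambda(x)C_\nu(x)\le\nu((x,\infty))\quad\text{for all }x\in\R,
\end{equation}
then $\tau_\nu\le\zeta_0$. The inequality in \eqref{eq:feasible} is automatic at any $x$ with $\nu((x,\infty))=1$.

{\rm(ii)} If $s,v\ge0$ and $a(s)\le x\le s$, then
\begin{equation}\label{eq:basic}
(x-v)\1_{\{\Psi(x)>v\}}\le(x-v)\1_{\{s>v\}}.
\end{equation}
\end{lemma}
\begin{proof}
(i) Left limits in \eqref{eq:feasible} give $\beta_\nu(x)\le\Psi(x-)$, and $S_{\zeta_0}\ge\Psi(B_{\zeta_0}-)$. If $\nu((x,\infty))=1$, then $\lambda(x)C_\nu(x)=-x/(\Psi(x)-x)\le1$.

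(ii) We have $\Psi(x)\ge s$, so there is equality if $s>v$. Otherwise $x\le v$ and the left side is nonpositive.
\end{proof}

\section{Explicit Solution}\label{sec:solution}
\subsection{The Largest Probability of Absorption}
As a first step we consider the simplest rules. For $t\ge0$, let $\nu_t$ be the law of $B$ at $\sigma=\zeta_0\wedge T_t$, and put $f_t(y):=(y-G(t))^+$. We claim that
\begin{equation}\label{eq:call}
C_{\nu_t}(k)=\int_{a(k)}^k\big[f_t(G(k))-f_t(\hG(x))\big]\diff x,\qquad k>a_0 .
\end{equation}
Note that $\hG(x)\le G(k)\wedge1$ for $x\ge a(k)$. For $k\ge0$, (F1) gives
\[
\E(B_\sigma-k)^+=\E[(k-B_\sigma)^+;S_\sigma>k]=\int_{a(k)}^k\p\big(k<S_{\zeta_0}\le t\wedge\Psi(x)\big)\diff x,
\]
and (F2) yields \eqref{eq:call}. For $a_0<k<0$ we have
\[
\E(B_\sigma-k)^+=-k+\int_{a_0}^k\big[f_t(1)-f_t(\hG(x))\big]\diff x .
\]
This is \eqref{eq:call} again, because $b(k)f_t(G(k))=-k+b(k)f_t(1)$.

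The identity suggests the following construction. Let $\K$ be the set of convex functions $W:[0,\infty)\to[0,\infty)$ with $W(0)=0$ and slopes in $[0,1]$. This set is closed under suprema and decreasing limits. Define
\begin{equation}\label{eq:T}
(\T W)(G(k)):=\frac1{b(k)}\Big[C(k)+\int_{a(k)}^kW(\hG(x))\,\diff x\Big],\qquad k>a_0 .
\end{equation}
Start from $\Gamma_0(y)=y$ and let $\Gamma_{i+1}$ be the greatest element of $\K$ below $\T\Gamma_i$. Since $\T$ is monotone, the $\Gamma_i$ decrease to some $\Gamma\in\K$, and $\Gamma\le\T\Gamma$. By induction, every $W\in\K$ with $W\le\T W$ lies below every $\Gamma_i$. Thus
\begin{equation}\label{eq:greatest}
\Gamma\text{ is the greatest }W\in\K\text{ with }W\le\T W .
\end{equation}
Finally, put
\begin{equation}\label{eq:pbar}
\bar p:=\inf_{\alpha<K}\frac1{K-\alpha}\Big[P(K)+\int_\alpha^K\Gamma(\hG(x))\,\diff x\Big].
\end{equation}
Letting $\alpha\to-\infty$ shows that $\bar p\le\Gamma(1)$. Since $\Gamma\circ\hG$ is nonincreasing, $\bar p$ is also the largest $p$ such that
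\begin{equation}\label{eq:put}
\int_{-\infty}^K\big(p-\Gamma(\hG(x))\big)^+\diff x\le P(K)\quad\text{for all }K\in\R.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\mu$ be centered and let $a$ be continuous and nondecreasing with $a(s)<s$. For every $M\in\M(\mu)$,
\begin{equation}\label{eq:upper}
\p(\zeta_0<\infty,\ S_{\zeta_0}\ge s)\le\bar p\wedge\Gamma(G(s)),\qquad s\ge0,
\end{equation}
and there is one $M\in\M(\mu)$ that gives equality for all $s$. In particular,
\[
\max_{M\in\M(\mu)}\p(\zeta_0<\infty)=\bar p .
\]
The bound \eqref{eq:upper} also holds for $\zeta$. It remains the supremum for $\zeta$ if $a$ takes the value $\inf\supp\mu$ at no more than one point of $[0,\infty)$.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of finite sums $h(x)=c_0+\sum_i c_i(x-k_i)^+$ with nonnegative coefficients. We first show that such a portfolio need only be tested against the laws $\nu_t$.

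\begin{lemma}\label{lem:hedge}
Let $s_0\ge0$ and $h\in\mathcal C$ satisfy $\int h\,\diff\nu_t\ge f_t(G(s_0))$ for all $t\ge0$. Then for every $M\in\M(\mu)$,
\[
\p(\zeta_0<\infty,\ S_{\zeta_0}\ge s_0)\le\int h\,\diff\mu .
\]
\end{lemma}
\begin{proof}[Proof of the lemma]
Put
\[
j(u):=h(a(u))-\1_{\{u\ge s_0\}},\qquad R(t):=\frac1{G(t)}\int_0^tj\,\diff G,
\]
and take $R'=(R-j)/b$ as the derivative of $R$. By (F2),
\[
\int h\,\diff\nu_t-f_t(G(s_0))=G(t)\big(h(t)-R(t)\big),
\]
so $R\le h$ on $[0,\infty)$. Also $R\le0$ on $[0,s_0]$. The tangent line $L_s(x):=R(s)+R'(s)(x-s)$ satisfies $L_s(a(s))=j(s)$. We claim that
\begin{equation}\label{eq:tangent}
L_s\le h\quad\text{on }[a(s),s].
\end{equation}

If $R'(s)\le h'_+(a(s))$, this follows from the convexity of $h$. That covers all $s<s_0$, where $R'(s)\le0$.

Suppose then that $s\ge s_0$ and $R'(s)>h'_+(a(s))\ge0$. Convexity gives $L_s\le h-1$ on $(-\infty,a(s)]$. Since $a$ is nondecreasing, $L_s(a(u))\le j(u)$ for $u\in[s_0,s]$. For such $u$,
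\[
(R-L_s)'(u)=\frac{R(u)-j(u)}{b(u)}-\frac{L_s(u)-L_s(a(u))}{b(u)}\le\frac{(R-L_s)(u)}{b(u)} .
\]
Hence $G\cdot(R-L_s)$ is nonincreasing on $[s_0,s]$. It vanishes at $s$, so $L_s\le R\le h$ on $[s_0,s]$. For $x\le s_0$ we get $L_s(x)\le L_s(s_0)\le R(s_0)\le0\le h(x)$. This proves \eqref{eq:tangent}.

Let $\sigma=\zeta_0\wedge T_n\wedge n$. By (F1), $L_{S_t}(M_t)$ stopped at $\sigma$ is a bounded martingale starting from $0$. Therefore
\[
0=\E L_{S_\sigma}(M_\sigma)\le\E h(M_\sigma)-\p(\zeta_0=\sigma,\ S_{\zeta_0}\ge s_0).
\]
Jensen's inequality gives $\E h(M_\sigma)\le\int h\,\diff\mu$, and we let $n\to\infty$.
\end{proof}

\emph{The inequality.} For $y\ge0$ define
\[
W(y):=\inf\Big\{\int h\,\diff\mu:\ h\in\mathcal C,\ \int h\,\diff\nu_t\ge f_t(y)\text{ for all }t\ge0\Big\}.
\]
Each $f_t$ belongs to $\K$, and $\mathcal C$ is a convex cone containing the nonnegative constants. Hence $W\in\K$. For $k>a_0$ and a partition $a(k)=\xi_0<\dots<\xi_m=k$, the identity \eqref{eq:call} gives
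\[
b(k)f_t(G(k))\le C_{\nu_t}(k)+\sum_i(\xi_{i+1}-\xi_i)f_t(\hG(\xi_i))\quad\text{for all }t\ge0 .
\]
Adding the corresponding portfolios, we obtain
\[
b(k)W(G(k))\le C(k)+\sum_i(\xi_{i+1}-\xi_i)W(\hG(\xi_i)).
\]
Refining the partition yields $W\le\T W$, so $W\le\Gamma$ by \eqref{eq:greatest}. Lemma \ref{lem:hedge} now bounds the left side of \eqref{eq:upper} by $\Gamma(G(s))$.

In particular, $\p(\zeta_0<\infty,M_{\zeta_0}>x)\le\Gamma(\hG(x))$ for all $x$. With $p=\p(\zeta_0<\infty)$, Jensen's inequality gives
\[
P(K)\ge\E[(K-M_{\zeta_0})^+;\zeta_0<\infty]\ge\int_{-\infty}^K\big(p-\Gamma(\hG(x))\big)^+\diff x .
\]
Thus $p\le\bar p$, and \eqref{eq:upper} follows.

\emph{The extremal rule.} We may assume $\bar p>0$. The function $\gamma(s):=\Gamma'_-(G(s))$, $s\ge0$, is nonincreasing and right-continuous with values in $[0,1]$. Let $Z\in[0,\infty]$ be independent of $B$ with $\p(Z>s)=\gamma(s)$. Then $\E[f_Z(y);Z>0]$ equals $\Gamma(y)$ for $y\le1$, and equals $\Gamma(1)+\gamma(0)(y-1)\le\Gamma(y)$ for $y>1$. The integrand in \eqref{eq:call} is nondecreasing in $t$. Hence, for $k>a_0$,
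\begin{equation}\label{eq:callbound}
\E[C_{\nu_{Z\wedge n}}(k);Z>0]\le\int_{a(k)}^k\big[\Gamma(G(k))-\Gamma(\hG(x))\big]\diff x\le C(k).
\end{equation}
For $k\le a_0$ the left side is $-k\gamma(0)$, which is also at most $C(k)$.

Choose $s^*\ge0$ with $\Gamma(G(s^*))=\bar p$, and put $g:=G(s^*)\gamma(s^*)>0$. The rule has three stages.
\begin{enumerate}
\item[(1)] If $s^*>0$, run $B$ until it leaves $(x^*,s^*)$, where $x^*:=-gs^*/(1-g)$, and let $A$ be the event of exit at $s^*$. If $s^*=0$, put $x^*:=0$ and let $A$ be an independent event of probability $g$. In both cases $\p(A)=g$.
\item[(2)] On $A$, continue until $B$ touches the floor or reaches an independent level $Z^*$, distributed as $Z$ given $Z>s^*$.
\item[(3)] On all paths, continue to the law $\mu$ by (F4).
\end{enumerate}
By (F2), the probability that stage 2 ends on the floor with $S\ge s$ is
\begin{equation}\label{eq:stage2}
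-\int_{s\vee s^*}^\infty\gamma\,\diff G=\bar p\wedge\Gamma(G(s)).
\end{equation}

To justify stage 3, let $\sigma$ be the end of the first two stages, and let $\sigma_n$ be the same time with $Z^*\wedge n$ in place of $Z^*$, where $n>s^*$. On $A$, the variable $B_{\sigma_n}$ has the same distribution as $B_{\zeta_0\wedge T_{Z\wedge n}}$ has on $\{T_{s^*}<\zeta_0,\ Z>s^*\}$. Off $A$ it equals $x^*$. So \eqref{eq:callbound} gives $\E(B_{\sigma_n}-k)^+\le C(k)$ for $k\ge x^*$. For $k<x^*$, only the paths that end stage 2 on the floor contribute to $\E(k-B_{\sigma_n})^+$. By \eqref{eq:stage2} and \eqref{eq:put}, this expectation is at most $P(k)$.

Thus $B$ is bounded up to $\sigma_n$, and the law of $B_{\sigma_n}$ precedes $\mu$ in convex order. It follows that $B$ stopped at $\sigma$ is uniformly integrable and that the law of $B_\sigma$ precedes $\mu$. Stage 3 is therefore possible, and the rule defines an element of $\M(\mu)$.

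Stage 2 already touches the floor with probability $\bar p$, the largest possible value. If $x^*\le a(s)$ for some $s\in[0,s^*)$, then paths that reach $s$ and leave at $x^*$ would add to this probability, which is impossible. So on $A$ the floor is not touched in stage 1, and \eqref{eq:stage2} gives equality in \eqref{eq:upper}.

\emph{Crossing instead of touching.} The bound holds for $\zeta$ because $M$ is constant on $[\zeta_0,\zeta]$. Let $O$ be the interior of the convex hull of $\supp\mu$. For the extremal rule, the law of $S_{\zeta_0}$ on $\{\zeta_0<\infty\}$ has no atoms. Under the stated condition on $a$, the floor is therefore touched at a point of $O$.

Follow stages 1 and 2 with probability $1-\epsilon$, and stay at $0$ otherwise. The resulting call function is at most $C(k)-\epsilon(C(k)-k^-)$, and $C(k)>k^-$ on $O$. Fix a compact $J\subset O$, and let the paths that touched the floor in $J$ continue until they have moved by $\delta$. This raises the call function by at most $\delta/2$, and only within distance $\delta$ of $J$. For small $\delta$ we can still apply (F4), and these paths cross the floor immediately. Now let $\epsilon\downarrow0$ and $J\uparrow O$.
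\end{proof}

We write $\bar\rho$ for the measure with $\bar\rho((x,\infty))=\bar p\wedge\Gamma(\hG(x))$. By the theorem, the same rule maximizes $\E[w(M_{\zeta_0});\zeta_0<\infty]$ for every nondecreasing $w\ge0$, and the maximum is $\int w\,\diff\bar\rho$.

\subsection{The Smallest Probability of Absorption}
If $\mu$ satisfies \eqref{eq:feasible}, its Az\'ema--Yor embedding never crosses the floor, and we put $\rho:=0$. Suppose now that \eqref{eq:feasible} fails for $\mu$. For $\theta\in(0,1)$ let
\[
m_\theta(x):=\big(\mu((x,\infty))-\theta\big)^+,\qquad x_2:=\inf\{x:m_\theta(x)=0\}.
\]
We look for a locally bounded $N=N_\theta$ that vanishes on $[x_2,\infty)$ and solves
\begin{equation}\label{eq:volterra}
N(x)=m_\theta(x)+r(x),\qquad r(x)=\sup_{y\ge x}\big[\lambda(y)I(y)-m_\theta(y)\big],\qquad I(y)=\int_y^\infty N(x)\,\diff x .
\end{equation}
This is a Skorokhod reflection run from right to left: $r$ grows only as much as is needed to keep $N\ge\lambda I$.

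Since $\lambda$ is bounded on $(-\infty,x_2]$, Picard iteration and Gronwall's inequality give a unique solution on every half-line $[x,\infty)$, hence on $\R$. The solution is nonnegative, nonincreasing and right-continuous. As $|m_\theta-m_{\theta'}|\le|\theta-\theta'|$, Gronwall's inequality also shows that the left side of
\begin{equation}\label{eq:theta}
\int_{a_0}^\infty\big(N_\theta(x)\wedge1\big)\diff x=-a_0
\end{equation}
is continuous in $\theta$ and tends to $0$ as $\theta\uparrow1$.

We check that its lower limit as $\theta\downarrow0$ exceeds $-a_0$. Since $N_\theta\ge m_\theta$, the lower limit is at least $C(a_0)=P(a_0)-a_0$. This settles the case $P(a_0)>0$. Otherwise, take a point $y$ at which \eqref{eq:feasible} fails. Then $\mu((y,\infty))<1$, so $y\ge a_0$. By right-continuity, on some interval $[y,y+\epsilon)$ we have
\[
\liminf_{\theta\downarrow0}N_\theta(x)\ge\lambda(x)C(x)>\mu((x,\infty)),
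\]
and Fatou's lemma gives the strict inequality. Hence \eqref{eq:theta} has a solution $\theta$. Fix one, and define
\begin{equation}\label{eq:rho}
x_1:=\inf\{x:N(x)<1\},\qquad \rho:=\text{the restriction of }-\diff r\text{ to }[x_1,\infty).
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\mu$ be centered and let $a$ be continuous and nondecreasing with $a(s)<s$. For every $M\in\M(\mu)$ and every continuous concave $w:[a_0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:lower}
\E[w(M_\zeta);\zeta<\infty]\ge\int w\,\diff\rho .
\end{equation}
There is one $M\in\M(\mu)$ with $\p(\zeta<\infty,M_\zeta\in\diff x)=\rho(\diff x)$. In particular, $\rho$ does not depend on the choice of $\theta$, and
\[
\min_{M\in\M(\mu)}\p(\zeta<\infty)=\underline p:=\rho(\R).
\]
\end{theorem}

\begin{proof}
We may assume that \eqref{eq:feasible} fails for $\mu$.

\emph{An intermediate law.} By \eqref{eq:theta}, $N(a_0-)\ge\lambda(a_0-)I(a_0)\ge1$, so $x_1\ge a_0$. Thus $N\wedge1$ is the tail function of a centered law $\nu$ on $[x_1,x_2]$. It satisfies \eqref{eq:feasible}, because $C_\nu=I$ and $\lambda I\le N\le1$ on $[x_1,\infty)$.

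Put $e:=\lambda I-m_\theta$. We have $r(x-)=r(x)\vee e(x-)$, and $r$ is constant near any $x$ with $e(x)\vee e(x-)<r(x)$. So every $x\in\supp\rho$ is of one of two types:
\[
\text{(I)}\quad e(x)=r(x)=r(x-),\qquad\qquad\text{(II)}\quad e(x-)=r(x-)>e(x).
\]
Atoms of $\rho$ are of type II. At a point of type II we have $I(x)>0$ and $\Psi(x-)<\Psi(x)$, since $m_\theta$ is nonincreasing. Moreover,
\begin{equation}\label{eq:typeII}
\lambda(x-)I(x)=N(x-)=\nu([x,\infty)).
\end{equation}
The last equality needs an argument only for $x=x_1$. There $1\le N(x_1-)=-x_1/(\Psi(x_1-)-x_1)\le1$.

Consequently $\mu_0:=\nu-\rho$ is a nonnegative measure with $\mu_0\le-\diff m_\theta\le\mu$. It agrees with $\mu$ on $(x_1,x_2)$, and also at $x_1$ if $x_1$ is an atom of $\rho$. Its mass is at most $1-\theta$, so $\rho\ne0$. Also $x_1<x_2$, because $I(x_2)=0$ prevents $\rho$ from having an atom at $x_2$.

The measures $\rho$ and $\mu-\mu_0$ have the same mass and first moment. The first is carried by $[x_1,x_2]$ and the second by the complement of $(x_1,x_2)$. Subtracting from a convex function its chord over $[x_1,x_2]$, we see that $\rho$ precedes $\mu-\mu_0$ in convex order.

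\emph{The extremal rule.} Run $B$ until $\tau_\nu$. With probability $(\diff\rho/\diff\nu)(B_{\tau_\nu})$ continue, taking $\rho$ to $\mu-\mu_0$ by (F4); otherwise stop. This defines $M\in\M(\mu)$. By Lemma \ref{lem:AY}, only the continued paths can cross the floor, and they do not cross it before $\tau_\nu$. Since $w$ is nonnegative and concave, Jensen's inequality gives
\[
\E[w(M_\zeta);\zeta<\infty]\le\int w\,\diff\rho .
\]
Once \eqref{eq:lower} is proved, there is equality for all $w$. The choices $w=1$ and $w=(x-a_0)\wedge c$ then identify the law of $M_\zeta$ on $\{\zeta<\infty\}$.

\emph{The levels at which the floor binds.} For $v\ge0$ put
\[
\Delta(v):=\int(x-v)\1_{\{\Psi(x)>v\}}\,\nu(\diff x).
\]
Applying \eqref{eq:basic} and (F1) at $\tau_\nu$ gives $\Delta\le0$. The integrand is upper semicontinuous in $v$, because $\Psi(x)>x$. Hence $\{\Delta=0\}$ is closed. Define
\[
s_0:=\inf\{s\ge0:\rho((-\infty,a(s)])>0\},\qquad \Lambda:=\{v\in[s_0,x_2]:\Delta(v)=0\}.
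\]

\begin{lemma}\label{lem:levels}
We have $s_0\in\Lambda$ and $a(s_0)=\min\supp\rho$. Every $x\in\supp\rho$ equals $a(v)$ for some $v\in\Lambda$. If $x$ is an atom of $\rho$, one can take $v<\Psi(x)$.
\end{lemma}
\begin{proof}[Proof of the lemma]
Let $x\in\supp\rho$ with $x<x_2$, so that $N(x)>0$. If $x$ is of type I, then $N(x)=\lambda(x)I(x)$. This says that $v=\Psi(x)$ is the mean of $\nu$ conditioned on $(x,\infty)$, and this set equals $\{\Psi>v\}$. If $x$ is of type II, then by \eqref{eq:typeII}, $v=\Psi(x-)<\Psi(x)$ is the mean of $\nu$ conditioned on $[x,\infty)=\{\Psi>v\}$. In both cases $\Delta(v)=0$, $v\le x_2$ and $a(v)=x$. In particular $x\le a(x_2)<x_2$. Since $x_2$ is not an atom, it is not in $\supp\rho$.

Let $z_0=\min\supp\rho$. If $z_0$ is an atom, then $s_0=\Psi(z_0-)$ is the level just found. If not, then $s_0=\Psi(z_0)$ is the limit of the levels found for points of $\supp\rho$ that decrease to $z_0$. In either case $s_0\in\Lambda$ and $a(s_0)=z_0$. The levels found for $x>z_0$ exceed $s_0$, so they lie in $\Lambda$.
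\end{proof}

\emph{A convex function.} For $s\ge s_0$ let $\tilde a(s):=a(\max(\Lambda\cap[s_0,s]))$. Define $R$ on $[s_0,\infty)$ by the linear equation
\begin{equation}\label{eq:R}
R'_+(s)=d(\tilde a(s),s),\quad R(x_2)=0,\qquad\text{where }d(z,s):=\frac{R(s)+w(z)}{s-z}.
\end{equation}
Let $\ell$ be the line through $(x_1,0)$ and $(s_0,R(s_0))$, and put $R:=\ell$ on $(-\infty,s_0]$.

Concavity of $w$ gives $(R+w)'\le(R+w)/(s-\tilde a(s))$ a.e.\ on $[s_0,x_2]$. Since $(R+w)(x_2)\ge0$, it follows that $R+w\ge0$ on $[s_0,x_2]$. The same holds beyond $x_2$, where $R\ge0$. Therefore, for $s\ge s_0$,
\[
d(z,s)=\frac{R(s)+w(s)}{s-z}-\frac{w(s)-w(z)}{s-z}
\]
is nondecreasing in $z\in[a_0,s)$. Next,
\[
\partial_sd(z,s)=\frac{d(\tilde a(s),s)-d(z,s)}{s-z}
\]
is nonnegative where $\tilde a(s)\ge z$, and zero where $\tilde a(s)=z$. So for $s_0\le s<s'$,
\[
R'_+(s)\le d(\tilde a(s),s')\le R'_+(s'),
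\]
with equality if $\tilde a(s)=\tilde a(s')$. Finally, the slope of $\ell$ is at most $d(x_1,s_0)\le R'_+(s_0)$.

We conclude that $R$ is convex on $\R$ and that $R''$ is a finite measure carried by $\Lambda$. As $R(x_1)=R(x_2)=0$, we have $R\le0$ on $[x_1,x_2]$ and $R\ge0$ elsewhere.

\emph{The pathwise inequality.} Define
\[
u(x):=\ell(x)+\int(x-v)\1_{\{\Psi(x)>v\}}\,R''(\diff v).
\]
If $\Psi(x)\le s_0$, then $u(x)=\ell(x)=R(x)$. Otherwise let $s=\Psi(x)$, or any $s>x\vee x_2$ if $\Psi(x)=\infty$. Then $u(x)$ is the value at $x$ of the left tangent to $R$ at $s$. By \eqref{eq:R}, this tangent passes through $(z,-w(z))$ and $(s,R(s))$, where $z=\tilde a(s-)\le x<s$. We need four properties of $u$.
\begin{enumerate}
\item[(a)] $u\ge-w$ on $[a_0,\infty)$. Indeed, the tangent lies above the convex function $-w$ at $z$ and at $s$, hence at $x$. The same argument applies to $\ell$ on $[x_1,s_0]$, and $\ell\ge0$ to the left of $x_1$.
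\item[(b)] $u=-w$, $\rho$-a.e. By Lemma \ref{lem:levels}, we have $\Psi(x)>s_0$ and $z=x$ whenever $x$ is an atom of $\rho$ or a limit from the left of points of $\supp\rho$. The other points of $\supp\rho$ form a countable null set.
\item[(c)] $u\le0$ on $[x_1,x_2]$, and $u\ge0$ a.e.\ for $\mu-\mu_0$. Indeed, $u\le R$ everywhere, with equality for $x\ge x_2$ and for $x<x_1$. If $\mu-\mu_0$ charges $x_1$, then $\rho(\{x_1\})=0$, so $\Psi(x_1)\le s_0$ and $u(x_1)=0$.
\item[(d)] $\int u\,\diff\nu=\ell(0)+\int\Delta\,\diff R''=\ell(0)$.
\end{enumerate}
Now take any $M\in\M(\mu)$. By (F1),
\[
H_t:=\ell(M_t)+\int(M_t-v)\1_{\{S_t>v\}}\,R''(\diff v)
\]
satisfies $\E H_\zeta=\ell(0)$. By \eqref{eq:basic}, $H_\zeta\ge u(M_\zeta)$, including on $\{\zeta=\infty\}$. Using (a) on $\{\zeta<\infty\}$, we obtain
\begin{equation}\label{eq:subhedge}
w(M_\zeta)\1_{\{\zeta<\infty\}}\ge\big(u(M_\infty)\wedge0\big)-H_\zeta .
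\end{equation}
By (c), (d) and (b), the right side has expectation
\[
\int u\,\diff\mu_0-\int u\,\diff\nu=-\int u\,\diff\rho=\int w\,\diff\rho .
\]
This proves \eqref{eq:lower}.
\end{proof}

\subsection{Special Cases}
\subsubsection{Fixed Barrier}
Let $a\equiv a_0$. Then $\hG$ and $\lambda$ vanish on $[a_0,\infty)$. The iteration ends after one step and gives $\Gamma(1)=\inf_{k\ge0}P(k)/(k-a_0)$. Hence
\[
\bar p=\inf_{K>a_0}\frac{P(K)}{K-a_0}.
\]
If $\mu$ charges $(-\infty,a_0)$, then $\rho$ is an atom at $a_0$ of mass $\theta+\mu((-\infty,a_0))$, where $\int_{a_0}^\infty m_\theta(x)\,\diff x=-a_0$. These are the bounds of \cite{BD,AY} and \cite{Perkins}, written for the minimum.

\subsubsection{Constant Drawdown and Log-Concave Law}
Let $a(s)=s-b$ with $b$ constant. Suppose that $\mu$ has a log-concave density $f$ and charges $(-\infty,-b)$; for example, $\mu$ may be Gaussian. Then
\[
\underline p=\mu((-\infty,-b))+\mu((x_2,\infty)),
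\]
where $-b<z<x_2$ solve
\begin{equation}\label{eq:logconcave}
\mu((z,x_2))=e^{-1-z/b},\qquad\int_z^{x_2}(x-z-b)f(x)\,\diff x=0 .
\end{equation}

To see this, note that $\lambda$ is continuous, so $\rho$ has no atoms and $z:=\max\supp\rho>-b$ is of type I. This gives the second equation. Put $f_0(x):=N(z)e^{(z-x)/b}/b$. On $(z,\infty)$, the function $f\1_{(-\infty,x_2)}-f_0$ is not a.e.\ zero but has zero integral and zero first moment. So it changes sign at least twice there. By log-concavity, the subset of $\R$ on which it is positive is an interval, which must lie to the right of $z$. Thus $f\le f_0$ to the left of $z$, and $N=bf_0$ solves \eqref{eq:volterra} on $[-b,z]$. The mean of $\nu$ is then $x_1+b$, so $x_1=-b$, and the first equation follows. Conversely, by the same argument, any solution of \eqref{eq:logconcave} gives a solution $\theta=\mu((x_2,\infty))$ of \eqref{eq:theta}.

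\subsection{General Solution for Diffusions}
We now return to the setting of \cite{EO}. Let $X$ be a regular It\^o diffusion without killing on an open interval $\II$ with natural boundaries, realized on its canonical space. For $q>0$, let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions of $(\mathcal A-q)v=0$, where $\mathcal A$ is the generator. Then $F:=\psi/\varphi$ maps $\II$ onto $(0,\infty)$.

Let $X_0=x$, and let the running maximum $S^X$ start from $s\ge x$. The floor $A:\II\cap[s,\infty)\to\II$ is continuous and nondecreasing, with $A(m)<m$ and $A(s)<x$. Put $\zeta^X:=\inf\{t:X_t<A(S^X_t)\}$. Discounted quantities are zero at an infinite time.

Fix a measure $\eta$ on $\II$ with $\int\varphi\,\diff\eta\le\varphi(x)$ and $\int\psi\,\diff\eta=\psi(x)$. Let $\mathcal S(\eta)$ be the set of randomized stopping times $\tau$ with $\E[e^{-q\tau};X_\tau\in\diff z]=\eta(\diff z)$. Let $\mu$ be the image of $\varphi(z)\eta(\diff z)/\varphi(x)$ under $z\mapsto F(z)-F(x)$, with the missing mass placed at $-F(x)$. This law is centered. Define $\rho$ and $\bar\rho$ from $\mu$ and the floor
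\[
a(v):=F\big(A(s\vee F^{-1}(F(x)+v))\big)-F(x).
\]

\begin{theorem}\label{thm:diffusion}
Under these assumptions, let $U\ge0$ be a finite $q$-excessive function, and put $w(v):=(U/\varphi)(F^{-1}(F(x)+v))$. Then
\begin{align*}
\min_{\tau\in\mathcal S(\eta)}\E\big[e^{-q\zeta^X}U(X_{\zeta^X});\ \zeta^X<\tau\big]&=\varphi(x)\int w\,\diff\rho,\\
\max_{\tau\in\mathcal S(\eta)}\E\big[e^{-q\zeta^X}U(X_{\zeta^X});\ \zeta^X\le\tau\big]&=\varphi(x)\int w\,\diff\bar\rho .
\end{align*}
The two optimal rules can be chosen independently of $U$.
\end{theorem}
\begin{proof}
By the concave characterization of excessive functions \cite{DK}, $w$ is nonnegative and concave on $(-F(x),\infty)$. Hence it is continuous and nondecreasing. As in \cite{EO}, let $\p^\varphi$ have density $e^{-qt}\varphi(X_t)/\varphi(x)$ on $\mathcal F_t$. Under $\p^\varphi$, the process $F(X)$ is a positive local martingale that tends to $0$. It is a Brownian motion run until it hits $0$, on a continuous and strictly increasing clock (see \cite{BS}).

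Put $M_t:=F(X_{t\wedge\tau})-F(x)$. Then $\tau\in\mathcal S(\eta)$ if and only if $M_\infty\sim\mu$ under $\p^\varphi$. In that case $M$ is bounded below and $\E^\varphi M_\infty=0$, so $M\in\M(\mu)$. The two expectations in the statement equal
\[
\varphi(x)\E^\varphi[w(M_\zeta);\zeta<\infty]\quad\text{and}\quad\varphi(x)\E^\varphi[w(M_{\zeta_0});\zeta_0<\infty].
\]
Theorems \ref{thm:lower} and \ref{thm:upper} give the bounds. Since $\mu$ is carried by $[-F(x),\infty)$, both extremal Brownian rules stop no later than the hitting time of $-F(x)$. The time change therefore turns them into elements of $\mathcal S(\eta)$.
\end{proof}

If $U$ is the $q$-potential of a nonnegative running income that depends on $X$ only, the second expectation is the absorption term in \cite[(2.6)]{EO}. If $U\equiv1$, it is the value of one unit paid at absorption.

\subsection{Solution Method}
For the lower bound, one integrates \eqref{eq:volterra} from right to left and solves the scalar equation \eqref{eq:theta}. For the upper bound, one iterates \eqref{eq:T}, taking one convex minorant at each step. When $b$ is nondecreasing, as it is for absolute and percentage drawdowns, the iteration converges at a rate that does not depend on $\mu$:
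\begin{equation}\label{eq:rate}
0\le\Gamma_i(y)-\Gamma(y)\le(1-e^{-1})^i\,y .
\end{equation}

Indeed, $\diff(bG)=-G\,\diff a$, and $a$ increases by at most $b(k)$ between $k$ and $\Psi(k)$. Hence
\begin{equation}\label{eq:contraction}
\frac1{b(k)}\int_{a(k)}^k\hG(x)\,\diff x=G(k)\Big[1-\exp\Big(-\int_k^{\Psi(k)}\frac{\diff a}{b}\Big)\Big]\le(1-e^{-1})G(k).
\end{equation}
If \eqref{eq:rate} holds for $i$, then $(\Gamma_{i+1}(y)-(1-e^{-1})^{i+1}y)^+$ is an element of $\K$ below $\T\Gamma$. It therefore lies below every $\Gamma_j$, and so below $\Gamma$. This proves \eqref{eq:rate} by induction. Using $\Gamma_i$ in \eqref{eq:pbar} gives an upper bound that exceeds $\bar p$ by at most $(1-e^{-1})^i$.

\section{Application}\label{sec:app}
As in \cite[Section 4]{EO}, consider an investor who liquidates when the asset value falls below a fraction $\beta\in(0,1)$ of its record. She knows only that the value is a continuous uniformly integrable martingale starting from $1$, with the Pareto terminal law
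\[
\mu((x,\infty))=(x/\kappa)^{-n},\qquad x\ge\kappa:=1-1/n,\quad n>1 .
\]
We shift the origin in Section \ref{sec:solution} to $1$. With $\omega:=1/(1-\beta)$, we have $a(s)=\beta s$ and $G(s)=s^{-\omega}$ for $s\ge1$, and $\lambda(x)=(\omega-1)/x$ for $x\ge\beta$. The Az\'ema--Yor embedding of $\mu$ is the trailing stop with fraction $\kappa$. Hence $\underline p=0$ for $\beta\le\kappa$, and $\bar p=1$ for $\beta\ge\kappa$. Two cases remain.

\smallskip
(i) \emph{If $\beta<\kappa$, then}
\begin{equation}\label{eq:paretoU}
\bar p=\frac{\beta^n}{\beta^n+n(\kappa-\beta)} .
\end{equation}
Let $c:=\kappa^n/(\beta^n+n(\kappa-\beta))$. Put $W(y):=cy^{n/\omega}$ on $[0,1]$, and extend it linearly with slope $cn(1-\beta)$. This slope is at most $1$, because $(1-\beta^n)/(1-\beta)\le(1-\kappa^n)/(1-\kappa)$. As $n>\omega$, we have $W\in\K$. Direct substitution gives $W=\T W$ on $(0,1]$.

For $\beta<k<1$, the inequality $W\le\T W$ at $G(k)$ reads
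\[
D(k):=cn(1-\beta)(1-k)+c\int_\beta^k\big(1-(x/\beta)^{-n}\big)\diff x\le C(k).
\]
It holds because $D$ and $C$ have the same value and derivative at $1$, while $D''\le C''$ on $(\kappa,1)$ and $D'\ge-1=C'$ on $(\beta,\kappa)$. So $W\le\Gamma$. By \eqref{eq:contraction}, the number $\delta:=\sup_{0<y\le1}(\Gamma(y)-W(y))/y$ satisfies $\delta\le(1-e^{-1})\delta$. Hence $\Gamma=W$ on $[0,1]$.

Let $p$ be the right side of \eqref{eq:paretoU}, which equals $\Gamma(\hG(\kappa))$. Then $(p-\Gamma(\hG(x)))^+=p\,\mu((-\infty,x])$, so \eqref{eq:put} holds and $\bar p\ge p$. Taking $K=\kappa$ and $\alpha\uparrow\kappa$ in \eqref{eq:pbar} gives $\bar p\le p$.

\smallskip
(ii) \emph{If $\beta>\kappa$, then}
\begin{equation}\label{eq:paretoL}
\underline p=1-\Big(\frac\kappa\beta\Big)^n+\Big(\frac{\kappa}{Lz}\Big)^n,
\end{equation}
\emph{where $L>1$ and $z>\beta$ are determined by}
\[
\frac{1-L^{1-n}}{1-L^{-n}}=\frac\kappa\beta,\qquad z^{\omega-n}=\frac{\beta^\omega}{\kappa^n(1-L^{-n})}.
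\]
Take $\theta=(\kappa/(Lz))^n$, so that $x_2=Lz$. Let $N=m_\theta$ on $[z,\infty)$ and $N(x)=(x/\beta)^{-\omega}$ on $[\beta,z]$. The equation for $z$ makes $N$ continuous.

The mean of $\mu$ conditioned on $(x,x_2)$, divided by $x$, is decreasing in $x$. By the equation for $L$, it equals $1/\beta$ at $x=z$. Hence $\lambda I\le N$ on $[z,\infty)$ and $\lambda I=N$ on $[\beta,z]$. Comparing derivatives at $z$ gives $-N'(z-)\ge-m_\theta'(z)$. Since $\omega>n$, it follows that $N-m_\theta$ is nonincreasing on $[\beta,z]$. So $N$ solves \eqref{eq:volterra} on $[\beta,\infty)$. Finally, $I(\beta)=1-\beta$ is \eqref{eq:theta}, and $\underline p=1-m_\theta(\beta)$.

\smallskip
For example, let $n=2$. A drawdown of $60\%$ has probability at most $4/9$, and a drawdown exceeding $20\%$ has probability at least $0.665\ldots$. Both values are attained.

The extremal martingales necessarily depend on $\beta$. A martingale that attains either bound at $\beta=\kappa$ is, after a time change, a Brownian motion stopped always before or always after the trailing stop with fraction $\kappa$. Since the two terminal laws agree, the two times coincide. This rule is never absorbed when $\beta<\kappa$ and always absorbed when $\beta>\kappa$, so it attains neither \eqref{eq:paretoU} nor \eqref{eq:paretoL}. Thus, in contrast with the running maximum, in general no single embedding is extremal for the drawdown at all levels.

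{\small
\begin{thebibliography}{99}
\bibitem{ACH} B.~Acciaio, A.~M.~G. Cox, and M.~Huesmann. Model-independent pricing with insider information: a Skorokhod embedding approach. arXiv:1610.09124.
\bibitem{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, pages 90--115. Springer, 1979.
\bibitem{BCH} M.~Beiglb\"ock, A.~M.~G. Cox, and M.~Huesmann. Optimal transport and Skorokhod embedding. \emph{Invent. Math.}, 208:327--400, 2017.
\bibitem{BD} D.~Blackwell and L.~E. Dubins. A converse to the dominated convergence theorem. \emph{Illinois J. Math.}, 7:508--514, 1963.
\bibitem{BS} A.~N. Borodin and P.~Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}, second edition. Birkh\"auser, 2002.
\bibitem{BHR} H.~Brown, D.~Hobson, and L.~C.~G. Rogers. Robust hedging of barrier options. \emph{Math. Finance}, 11:285--314, 2001.
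\bibitem{CZH} P.~Carr, H.~Zhang, and O.~Hadjiliadis. Maximum drawdown insurance. \emph{Int. J. Theor. Appl. Finance}, 14:1195--1230, 2011.
\bibitem{CEO} L.~Carraro, N.~El Karoui, and J.~Ob{\l}\'oj. On Az\'ema--Yor processes, their optimal properties and the Bachelier--drawdown equation. \emph{Ann. Probab.}, 40:372--400, 2012.
\bibitem{CW} R.~V. Chacon and J.~B. Walsh. One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, Lecture Notes in Math. 511, pages 19--23. Springer, 1976.
\bibitem{CO1} A.~M.~G. Cox and J.~Ob{\l}\'oj. Robust pricing and hedging of double no-touch options. \emph{Finance Stoch.}, 15:573--605, 2011.
\bibitem{CO2} A.~M.~G. Cox and J.~Ob{\l}\'oj. On joint distributions of the maximum, minimum and terminal value of a continuous uniformly integrable martingale. arXiv:1406.0885.
\bibitem{DK} S.~Dayanik and I.~Karatzas. On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.}, 107:173--212, 2003.
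\bibitem{EO} M.~Egami and T.~Oryu. Explicit solutions for optimal stopping of maximum process with absorbing boundary that varies with it. arXiv:1509.08203.
\bibitem{Hobson} D.~Hobson. Robust hedging of the lookback option. \emph{Finance Stoch.}, 2:329--347, 1998.
\bibitem{Lehoczky} J.~P. Lehoczky. Formulas for stopped diffusion processes with stopping times based on the maximum. \emph{Ann. Probab.}, 5:601--607, 1977.
\bibitem{LZ} T.~Leung and H.~Zhang. Optimal trading with a trailing stop. arXiv:1701.03960.
\bibitem{Obloj} J.~Ob{\l}\'oj. The Skorokhod embedding problem and its offspring. \emph{Probab. Surv.}, 1:321--392, 2004.
\bibitem{Perkins} E.~Perkins. The Cereteli--Davis solution to the $H^1$-embedding problem and an optimal embedding in Brownian motion. In \emph{Seminar on Stochastic Processes, 1985}, pages 172--223. Birkh\"auser, 1986.
\bibitem{Rogers} L.~C.~G. Rogers. The joint law of the maximum and terminal value of a martingale. \emph{Probab. Theory Related Fields}, 95:451--466, 1993.
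\end{thebibliography}}

\end{document}
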